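# ELLIPTIC MPECS: A SHORT PROOF OF STRONG STATIONARITY FOR POLYHEDRIC SETS AND A COUNTEREXAMPLE FOR GRADIENT CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The two principal results of Hintermüller and Surowiec on elliptic mathematical programs with equilibrium constraints [*SIAM J. Optim.*, 21 (2011), pp. 1561–1593] are reexamined. The first gives strong stationarity for polyhedric constraint sets and unconstrained controls from a dense space. It is proved here at full strength without differentiating the solution mapping. The second, their main theorem, is a formula for the second-order Mosco epiderivative of the indicator function of a set with pointwise gradient bounds. This theorem is shown to be false as stated: on every bounded Lipschitz domain of dimension at least two, with the constant bound 1, there is a state with a unique bounded multiplier at which the epiderivative does not exist. A short argument shows that the formula holds if and only if a density condition is met. The condition is verified in dimension one, and for radial data on a ball when the constraint is uniformly inactive near the center.

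**Key words.** elliptic MPEC, strong stationarity, polyhedricity, gradient constraints, epiderivative, counterexample

**AMS subject classifications.** 49J40, 49J53, 49K20, 90C33

## 1. Introduction.

Contact and elastoplastic torsion are modeled by elliptic variational inequalities, with bounds on the state in the first case and on its gradient in the second. Optimizing the load in such a model gives a mathematical program with equilibrium constraints (MPEC),

$$\text{minimize } J(u,y)\ \text{ over } (u,y)\in\mathcal U\times Y\quad\text{subject to } y=S(u), \tag{1}$$

where $S(u)$ solves $u\in Ay+N_M(y)$ for a coercive operator $A$ and a closed convex set $M$. Since $S$ is nonsmooth, the usual multiplier rules do not apply.

Mignot [10] and Haraux [6] proved that $S$ is directionally differentiable when $M$ is polyhedric. This is the classical route to strong stationarity; see [10, 11] and the modern account in [15]. For general $M$, directional differentiability of $S$ is equivalent to twice epidifferentiability of the indicator function $I_M$; see [5, 3, 2].

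Hintermüller and Surowiec [7] state two principal results. Their Theorem 4.6 gives strong stationarity for polyhedric $M$. Their main theorem, Theorem 6.7, concerns the set

$$M=\{y\in H_0^1(\Omega)\mid |\nabla y|\le\psi\ \text{a.e. }\Omega\}. \tag{2}$$

It asserts that, whenever $v=-2\operatorname{div}(\lambda\nabla y)$ with a multiplier $\lambda\in L^\infty(\Omega)$, the second-order Mosco epiderivative of $I_M$ exists and is given by

$$(I_M'')_{y,v}(d)=2\int_\Omega\lambda|\nabla d|^2dx+I_{\mathcal K(y,v)}(d), \tag{3}$$

where $\mathcal K(y,v)$ is the critical cone.

This paper seeks simpler proofs of these results. For the main theorem a proof at full strength is impossible, because **the theorem is false as stated**. We prove the following.

(i) Theorem 4.6 of [7] holds as stated and follows in a few lines from the Lipschitz continuity of $S$ (Theorem 3.2). The derivations in [7, 10, 15] first establish a differentiability theorem, which is not needed here.

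(ii) In every dimension $l\ge2$, with $\psi\equiv1$, the epiderivative in (3) can fail to exist, even if the multiplier is unique and equals 1 on the active set (Theorem 4.1). The same example refutes Propositions 5.5 and 6.11 of [7]. We know of no earlier counterexample.

(iii) Formula (3) is always a lower bound, and it is exact if and only if a density condition holds (Theorem 5.2). We verify this condition for all data when $l=1$. We also verify it for radial data on a ball when the constraint is uniformly inactive near the center, which includes the closing example of [7].

The state in our counterexample is only Lipschitz, and the load is taken in $H^{-1}(\Omega)$. We do not decide whether (3) holds for all smooth data.

Section 2 fixes the notation, and section 3 treats the polyhedric case. The counterexample is in section 4. The corrected theorem and its consequences for (1) are in section 5, and section 6 contains the two examples in which (3) holds. No result of [7] is used in the proofs.

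## 2. Notation and basic concepts.

**Assumptions and notation.** Let $Y$ be a real Hilbert space with norm $\|\cdot\|$, and let $M\subset Y$ be nonempty, closed, and convex. The operator $A\in\mathcal L(Y,Y^*)$ need not be symmetric and satisfies $\langle Ay,y\rangle\ge\xi\|y\|^2$ with $\xi>0$. The Hilbert space $\mathcal U$ is continuously and densely embedded in $Y^*$, and $J:\mathcal U\times Y\to\mathbb R$ is Fréchet differentiable.

We use the Lions–Stampacchia theorem [8, Theorem II.2.1]: for each $u\in Y^*$ there is exactly one $y=S(u)\in M$ with $\langle Ay-u,z-y\rangle\ge0$ for all $z\in M$, and

$$\|S(u)-S(u')\|\le\xi^{-1}\|u-u'\|_{Y^*}. \tag{4}$$

**Variational analytic concepts.** Write $C^-$ for the polar of a cone $C$. The radial, tangent, and normal cones at $y\in M$ are

$$R_M(y)=\bigcup_{t>0}t^{-1}(M-y),\qquad T_M(y)=\operatorname{cl}R_M(y),\qquad N_M(y)=[T_M(y)]^-.$$

By the bipolar theorem, $T_M(y)=[N_M(y)]^-$. For $v\in N_M(y)$, the critical cone is $\mathcal K(y,v)=T_M(y)\cap\{v\}^\perp$. The set $M$ is *polyhedric* if $R_M(y)\cap\{v\}^\perp$ is dense in $\mathcal K(y,v)$ for all such pairs $(y,v)$.

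The second-order difference quotients of $I_M$ at $y$ relative to $v$ are

$$q_t(\delta)=\begin{cases}-2\langle v,\delta\rangle/t,& y+t\delta\in M,\\ +\infty&\text{otherwise.}\end{cases} \tag{5}$$

A function $\varphi$ is the *second-order Mosco epiderivative* $(I_M'')_{y,v}$ if, for every $d\in Y$ and every sequence $t_n\to0^+$,

$$\liminf_n q_{t_n}(\delta_n)\ge\varphi(d)\quad\text{for all }\delta_n\rightharpoonup d, \tag{6}$$

$$\limsup_n q_{t_n}(\delta_n)\le\varphi(d)\quad\text{for some }\delta_n\to d. \tag{7}$$

**Gradient constraints.** In sections 4–6, $\Omega\subset\mathbb R^l$ is a bounded open Lipschitz set, $Y=H_0^1(\Omega)$, and $\|y\|=\|\nabla y\|_{L^2}$. The set $M$ is given by (2), with the Euclidean norm $|\cdot|$ and with $\psi\in L^\infty(\Omega)$ bounded below by a constant $\underline\psi>0$.

The active set of $y\in M$ is $\mathcal A=\{|\nabla y|=\psi\}$. A *multiplier* is a nonnegative $\lambda\in L^\infty(\Omega)$ that vanishes a.e. outside $\mathcal A$. Given one, we put $\mathcal A^+=\{\lambda>0\}$ and

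$$v=-2\operatorname{div}(\lambda\nabla y),\qquad Bd=-2\operatorname{div}(\lambda\nabla d),\qquad Q(d)=\langle Bd,d\rangle=2\int_\Omega\lambda|\nabla d|^2dx.$$

The Cauchy–Schwarz inequality gives $\nabla y\cdot\nabla d\le0$ a.e. on $\mathcal A$ for $d\in M-y$, and hence for $d\in T_M(y)$. Therefore $v\in N_M(y)$, and every $d\in\mathcal K(y,v)$ satisfies

$$\nabla y\cdot\nabla d\le0\ \text{ a.e. }\mathcal A,\qquad \nabla y\cdot\nabla d=0\ \text{ a.e. }\mathcal A^+. \tag{8}$$

The characteristic function of a set $E$ is denoted by $1_E$.

## 3. A primal optimality condition and strong stationarity: Polyhedric case.

Let $(\bar u,\bar y)$ be a local solution of (1), and let $J_u\in\mathcal U^*$ and $J_y\in Y^*$ be the partial derivatives of $J$ there. The first lemma holds for any $M$. It is Mignot's density argument [10], with (4) in place of a derivative of $S$.

**LEMMA 3.1 (primal optimality condition).** *There is $p\in Y$ with $J_uw=-\langle w,p\rangle$ for all $w\in\mathcal U$. Moreover, for $(w,d)\in Y^*\times Y$,*

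$$S(\bar u+tw)=\bar y+td+o(t)\ \text{ as }t\to0^+\quad\Longrightarrow\quad\langle w,p\rangle\le\langle J_y,d\rangle. \tag{9}$$

*Proof.* Let $(w,d)$ satisfy the premise of (9). For $w'\in\mathcal U$, put $\delta_t=(S(\bar u+tw')-\bar y)/t$. By (4), $\|\delta_t-d\|\le\xi^{-1}\|w'-w\|_{Y^*}+o(1)$. Local optimality gives $0\le J_uw'+\langle J_y,\delta_t\rangle+o(1)$. Hence

$$-J_uw'\le\langle J_y,d\rangle+\xi^{-1}\|J_y\|_{Y^*}\|w'-w\|_{Y^*}\qquad\forall w'\in\mathcal U.$$

The choice $(w,d)=(0,0)$ shows that $-J_u$ is bounded in the norm of $Y^*$, so it is represented by some $p\in Y$. For general $(w,d)$, let $w'\to w$ in $Y^*$. ∎

We apply (9) only along rays on which $S$ is affine. On these rays either the state or the normal stays fixed. Radial directions play a similar role in [6, 10], and the tightened problems of [12, 14] use a related restriction of the feasible set.

**THEOREM 3.2 (strong stationarity; [7, Theorem 4.6]).** *Let $M$ be polyhedric and let $(\bar u,\bar y)$ be a local solution of (1). Then there are $\bar v\in N_M(\bar y)$, $p\in\mathcal K(\bar y,\bar v)$, and $r^*\in[\mathcal K(\bar y,\bar v)]^-$ such that*

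$$0=J_u+p,\qquad 0=J_y+r^*-A^*p,\qquad 0=A\bar y-\bar u+\bar v. \tag{10}$$

*Proof.* Take $p$ from Lemma 3.1 and define $r^*$ and $\bar v$ by (10). Then $\bar v\in N_M(\bar y)$, since $\bar y=S(\bar u)$.

Let $w\in N_M(\bar y)$ or $w=-\bar v$. For $0<t\le1$ we have $\bar v+tw\in N_M(\bar y)$, so $S(\bar u+tw)=\bar y$. By (9), $\langle w,p\rangle\le0$. Thus $p\in T_M(\bar y)\cap\{\bar v\}^\perp$.

Let $d\in R_M(\bar y)\cap\{\bar v\}^\perp$. For small $t$ we have $\bar y+td\in M$ and $\bar v\in N_M(\bar y+td)$, so $S(\bar u+tAd)=\bar y+td$. By (9), $\langle r^*,d\rangle\le0$. Polyhedricity extends this inequality to all of $\mathcal K(\bar y,\bar v)$. ∎

Polyhedricity entered only in the last sentence.

## 4. Gradient constraints using the 2-norm: A counterexample.

The state constructed below is a fine sawtooth on each of a sequence of thin slabs. Its rising parts are active, and its falling parts are almost active. Whether a slab obstructs a given perturbation then depends on the step size $t$.

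Two earlier ideas are related to the construction. Kruskal [9] and Shapiro [13] use constraints at a sequence of scales to obtain nondifferentiable projections. Christof and Wachsmuth [4] use null sets of positive capacity to disprove the polyhedricity of bilateral bounds in dual spaces. Here the slabs accumulate at such a set.

**THEOREM 4.1 (nonexistence of the epiderivative).** *Let $l\ge2$ and $\psi\equiv1$. There is $y\in M$ with the following properties. The function $\lambda=1_{\mathcal A}$ is the only multiplier that represents $v=-2\operatorname{div}(1_{\mathcal A}\nabla y)$. Moreover, there are $d\in\mathcal K(y,v)$ with $Q(d)=0$ and sequences $s_n,t_n\to0^+$ such that*

(a) *$q_{s_n}(d_n)\to0$ for some sequence $d_n\to d$;*

(b) *$q_{t_n}(\delta_n)\to\infty$ for every sequence $\delta_n\to d$.*

*Consequently, $I_M$ is not twice Mosco epidifferentiable at $y$ relative to $v$.*

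*Proof.* The substitution $y\mapsto\kappa y((\cdot-x_0)/\kappa)$ preserves gradient bounds and multiplies $\|\cdot\|^2$, $Q$, and $q_t$ by $\kappa^l$. We may therefore assume that $\Omega$ contains every point within distance 1 of $[0,1]^l$. Then

$$g(x)=-\min\{\max(x_1,0),\operatorname{dist}(x,\partial\Omega)\}$$

belongs to $M$ and equals $-x_1$ on $[0,1]^l$.

*The state.* Let $\varepsilon_1=1/4$ and $\varepsilon_{k+1}=\varepsilon_k^5$, so that each $1/\varepsilon_k$ is an integer. Let $z_k:\mathbb R\to[0,\varepsilon_k/2]$ vanish outside $[0,1]$ and be $\varepsilon_k$-periodic on $[0,1]$, with

$$z_k(s)=\min\{s,\ (1-\varepsilon_k^3)(\varepsilon_k-s)\},\qquad 0\le s\le\varepsilon_k.$$

Write $x=(x_1,x')$ and define

$$D_k=(\varepsilon_k,4\varepsilon_k)\times(0,1)^{l-2},\qquad P_k=(0,1)\times D_k,$$

$$C_k=(0,1)\times(2\varepsilon_k,3\varepsilon_k)\times(\tfrac14,\tfrac34)^{l-2}\subset P_k.$$

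Factors with exponent $l-2$ are absent if $l=2$. The slabs $P_k$ are disjoint subsets of $[0,1]^l$, and

$$\sum_{k>n}|P_k|\le6\varepsilon_n^5,\qquad |C_n|=2^{2-l}\varepsilon_n.$$

Put

$$y_k(x)=\min\{z_k(x_1),\ \tfrac12\operatorname{dist}(x',\mathbb R^{l-1}\setminus D_k)\},\qquad y=\sum_k y_k,\qquad d=g+y.$$

Each $y_k$ is nonnegative, 1-Lipschitz, and zero outside $P_k$. Hence $y=\sup_ky_k$ belongs to $M$. On $C_k$ we have $y=z_k(x_1)$.

At almost every point of $P_k$, the vector $\nabla y$ equals $e_1$, equals $-(1-\varepsilon_k^3)e_1$, or has length $1/2$. Outside the slabs it vanishes a.e. Thus $\mathcal A=\{\nabla y=e_1\}$ up to a null set, and

$$\langle v,\delta\rangle=2\int_{\mathcal A}\partial_1\delta\,dx.$$

The difference $\mu$ of two multipliers representing $v$ vanishes outside $[0,1]^l$ and satisfies $\partial_1\mu=0$ in the sense of distributions. Hence $\mu=0$.

*Proof of* (a). Let $s_n=\varepsilon_n^4$ and $d_n=d-2\sum_{k>n}y_k$. Then $\|d_n-d\|^2\le24\varepsilon_n^5\to0$. We check that $y+s_nd_n\in M$.

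- Outside $P_1\cup\dots\cup P_n$, its gradient is $(1-s_n)\nabla y+s_n\nabla g$, which has length at most 1.
- In $P_k$ with $k\le n$, its gradient is $(1+s_n)\nabla y-s_ne_1$. This equals $e_1$ on $\mathcal A$. Elsewhere its length is at most $1-\varepsilon_k^3+2s_n\le1$.

It follows that $d\in T_M(y)$. Since $\nabla d=0$ a.e. on $\mathcal A$, we have $d\in\mathcal K(y,v)$ and $Q(d)=0$. On $\mathcal A\cap P_k$, the derivative $\partial_1d_n$ is $0$ for $k\le n$ and $-2$ for $k>n$. Therefore

$$0\le q_{s_n}(d_n)\le\frac{8}{s_n}\sum_{k>n}|P_k|\le48\varepsilon_n\to0.$$

*Proof of* (b). Let $t_n=\varepsilon_n^2$ and $\rho(s)=s(1-s)$. For $\delta\in Y$, put

$$\Lambda_n(\delta)=\frac1{|C_n|}\int_{C_n}\rho(x_1)\,\partial_1\delta\,dx=-\frac1{|C_n|}\int_{C_n}\rho'(x_1)\,\delta\,dx.$$

Extending $\delta$ by zero and integrating along $x_2$ gives $\int_{C_n}|\delta|\,dx\le\varepsilon_n\int_\Omega|\partial_2\delta|\,dx$. Since $|\rho'|\le1$ on $[0,1]$, we obtain $|\Lambda_n(\delta)|\le2^{l-2}|\Omega|^{1/2}\|\delta\|$ for all $n$. Also, $\Lambda_n(g)=-1/6$ and $|\Lambda_n(y)|\le\varepsilon_n/2$. Hence

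$$\Lambda_n(\delta_n)\to-\tfrac16\quad\text{whenever }\delta_n\to d. \tag{11}$$

Now let $y+t_n\delta\in M$, so that $|\partial_1y+t_n\partial_1\delta|\le1$ a.e. This forces $\partial_1\delta\le0$ on $\mathcal A$, and $\partial_1\delta\ge-\varepsilon_n^3/t_n=-\varepsilon_n$ on $C_n\setminus\mathcal A$. As $0\le\rho\le1$ on $[0,1]$,

$$|C_n|\Lambda_n(\delta)\ge\int_{\mathcal A}\partial_1\delta\,dx-\varepsilon_n|C_n|=-\frac{t_n}{4}\,q_{t_n}(\delta)-\varepsilon_n|C_n|.$$

Dividing by $|C_n|$, we find

$$\Lambda_n(\delta)\ge-\varepsilon_n\bigl(1+2^{l-4}q_{t_n}(\delta)\bigr). \tag{12}$$

This also holds, trivially, if $y+t_n\delta\notin M$. Together, (11) and (12) give (b).

Finally, an epiderivative $\varphi$ would satisfy $\varphi(d)\le0$ by (a) and (6), and $\varphi(d)=\infty$ by (b) and (7). ∎

The next two statements contradict Propositions 6.11 and 5.5 of [7], respectively.

**COROLLARY 4.2 (nondifferentiability of $S$).** *In the setting of Theorem 4.1, let $A=-\Delta$ and $u=Ay+v\in H^{-1}(\Omega)$. Then $S$ has no directional derivative at $u$ in the direction $Ad$.*

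*Proof.* The point $S(u+tAd)$ minimizes $\frac12\|z\|^2-\langle u+tAd,z\rangle$ over $M$. Substituting $z=y+t\delta$ shows that $\delta_t=(S(u+tAd)-y)/t$ minimizes $\|\delta-d\|^2+q_t(\delta)$. Comparison with $d_n$ gives $\delta_{s_n}\to d$ by (a). Comparison with $0$ gives $q_{t_n}(\delta_{t_n})\le\|d\|^2$, so $\delta_{t_n}\not\to d$ by (b). ∎

**COROLLARY 4.3 (the $\infty$-norm).** *For $l\ge2$, the set $M_\infty=\{z\in H_0^1(\Omega)\mid\max_i|\partial_iz|\le1\text{ a.e.}\}$ is not polyhedric.*

*Proof.* With $y,v,d$ as above, we have $M\subset M_\infty$, $v\in N_{M_\infty}(y)$, and $d\in T_{M_\infty}(y)\cap\{v\}^\perp$. The proof of (12) used only the bound on $\partial_1(y+t_n\delta)$, so it applies to $M_\infty$. It gives $\liminf_n\Lambda_n(\delta)\ge0$ for every $\delta\in R_{M_\infty}(y)\cap\{v\}^\perp$. The $\Lambda_n$ are uniformly bounded, so the same holds on the closure of this set. By (11), $d$ is not in that closure. ∎

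*Remark 4.4 (the gap in the original proof).* The proof of (7) in [7] relies on the estimate $-2\langle v,d_n\rangle/t_n\le t_n^\varepsilon$ for a diagonal sequence $d_n$. However, $d_n$ is selected to make $\langle v,d_n\rangle$ small relative to an earlier step size $t_m$, which may be much larger than $t_n$. The left-hand side of the estimate is $q_{t_n}(d_n)$, so the estimate also contradicts Theorem 5.2(i) below whenever $Q(d)>0$.

## 5. Optimality conditions in the absence of polyhedricity: A corrected theorem.

Fix $y\in M$ and a multiplier $\lambda$, and write $\mathcal K=\mathcal K(y,v)$. Since $|\nabla y|=\psi$ a.e. on $\mathcal A^+$, expanding the square gives

$$q_t(\delta)-Q(\delta)=\frac2{t^2}\int_\Omega\lambda\bigl(\psi^2-|\nabla(y+t\delta)|^2\bigr)dx\ \ge\ 0\qquad\text{if }y+t\delta\in M. \tag{13}$$

The validity of (3) thus depends on whether the integral in (13) can be made $o(t^2)$.

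**DEFINITION 5.1 (recoverable and correctable directions).** *A direction $d\in Y$ is recoverable if there are $d_t\to d$ with $q_t(d_t)-Q(d_t)\to0$ as $t\to0^+$. The set of these directions is denoted by $\mathcal D$.*

*A direction $d\in Y\cap W^{1,\infty}(\Omega)$ is correctable if there are $h\in Y\cap W^{1,\infty}(\Omega)$ and $\eta>0$ such that*

$$\nabla y\cdot\nabla d\le0,\qquad 2\nabla y\cdot\nabla h+|\nabla d|^2\le0\qquad\text{a.e. }\mathcal A_\eta:=\{|\nabla y|>\psi-\eta\}, \tag{14}$$

*with equality in both a.e. on $\mathcal A^+$.*

Part (i) of the next theorem is the correct half of the proof in [7]. Reduction to a dense set of directions, as in (ii), appears in [3, section 3]. Part (iii) uses the parabolic paths of second-order optimization theory; see [1].

**THEOREM 5.2 (the second-order Mosco epiderivative of $I_M$).**

(i) *Condition (6) holds with $\varphi=Q+I_{\mathcal K}$.*

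(ii) *The set $\mathcal D$ is a closed subset of $\mathcal K$. The epiderivative exists and is given by (3) if and only if $\mathcal D$ is dense in $\mathcal K$.*

(iii) *The set $\mathcal D$ contains $R_M(y)\cap\{v\}^\perp$ and all correctable directions.*

*Proof.* (i) Let $\delta_n\rightharpoonup d$. We may assume that $q_{t_n}(\delta_n)$ has a finite limit and finite terms. Then $\delta_n\in T_M(y)$, which is weakly closed, and $\langle v,\delta_n\rangle\to0$ by (5). So $d\in\mathcal K$. Now use (13) and the weak lower semicontinuity of $Q$.

(ii) Define

$$m_t(d)=\inf_{\delta\in Y}\{\|\delta-d\|+q_t(\delta)-Q(\delta)\}.$$

These functions are finite, nonnegative, and 1-Lipschitz, and $\mathcal D=\{d\mid m_t(d)\to0\}$. Hence $\mathcal D$ is closed.

Let $\varphi=Q+I_{\mathcal K}$. If $d\in\mathcal D$, then $q_t(d_t)\to Q(d)$ by the continuity of $Q$. So $d\in\mathcal K$ by (i), and (7) holds at $d$. Conversely, if (7) holds at $d\in\mathcal K$ for every sequence $t_n\to0^+$, then $m_t(d)\to0$. Outside $\mathcal K$, condition (7) is trivial. Thus (3) holds exactly when $\mathcal D=\mathcal K$.

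(iii) If $d\in R_M(y)\cap\{v\}^\perp$, then $0\le Q(d)\le q_t(d)=0$ for small $t$, and we take $d_t=d$.

If $d$ is correctable, put $z_t=y+td+t^2h$. By (14), $|\nabla z_t|^2\le\psi^2+O(t^3)$ uniformly on $\mathcal A_\eta$. Outside $\mathcal A_\eta$, we have $|\nabla z_t|\le\psi$ for small $t$. Since $\psi\ge\underline\psi$, there is $c>0$ such that $z_t/(1+ct^3)\in M$ for small $t$. Write this point as $y+td_t$, so that $d_t=d+th+O(t^2)$ in $Y$. The equalities on $\mathcal A^+$ give $\langle v,d\rangle=0$ and $-2\langle v,h\rangle=Q(d)$. Hence $q_t(d_t)=Q(d)+O(t)$, and $d\in\mathcal D$. ∎

Where (3) holds, differentiability of $S$ and strong stationarity follow directly. Inequality (15) below is a special case of [3, Lemma 2.4].

**COROLLARY 5.3 (differentiability and strong stationarity).** *Suppose that (3) holds at $(y,v)$, and let $u=Ay+v$. Then $S$ is Hadamard directionally differentiable at $u$. Its derivative in the direction $w\in Y^*$ is the unique solution $d$ of*

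$$w\in(A+B)d+N_{\mathcal K}(d).$$

*If, in addition, $(\bar u,\bar y)=(u,y)$ is a local solution of (1), then the conclusion of Theorem 3.2 holds with $A^*+B$ in place of $A^*$.*

*Proof.* The operator $A+B$ is bounded and coercive, so $d$ exists and is unique. The functional $\nu=w-(A+B)d$ lies in $\mathcal K^-$ and vanishes at $d$. The quotients $\delta_t=(S(u+tw)-y)/t$ are bounded by (4). Testing the variational inequality for $S(u+tw)$ with $y+t\zeta\in M$ gives

$$\langle A\delta_t-w,\delta_t-\zeta\rangle\le\tfrac12q_t(\zeta)-\tfrac12q_t(\delta_t). \tag{15}$$

The choice $\zeta=0$ shows that $q_t(\delta_t)$ is bounded. By Theorem 5.2(i), all weak cluster points of $\delta_t$ as $t\to0^+$ lie in $\mathcal K$. Hence $\limsup_{t\to0^+}\langle\nu,\delta_t\rangle\le0$.

Next choose $\zeta=d_t$ from Definition 5.1. By (13) and the convexity of $Q$, the right-hand side of (15) is at most $\langle Bd,d-\delta_t\rangle+o(1)$. Therefore

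$$\xi\|\delta_t-d\|^2\le\langle A(\delta_t-d),\delta_t-d\rangle\le\langle\nu,\delta_t\rangle+o(1),$$

and $\delta_t\to d$. By (4), this is a Hadamard derivative.

For the last claim, the proof of Theorem 3.2 gives $p\in\mathcal K$ without polyhedricity. Applying (9) to $w=(A+B)d$ for each $d\in\mathcal K$ gives $(A^*+B)p-J_y\in\mathcal K^-$. ∎

*Remark 5.4 (pointwise descriptions of the cones).* For $l\ge2$, the cones in Corollary 5.3 cannot in general be replaced by the pointwise descriptions in Propositions 6.6 and 6.13 of [7]. Take $\Omega$ and $\rho$ as in section 4, and choose $\bar y\in C_0^\infty(\Omega)$ equal to $x_1$ on $[0,1]^l$. Let

$$\Gamma=[0,1]^l\cap\{x_2=0\},\qquad\psi=|\nabla\bar y|+\operatorname{dist}(\cdot,\Gamma).$$

The active set is the null set $\Gamma$, so Proposition 6.6 of [7] asserts that $N_M(\bar y)=\{0\}$. But every $z\in M$ is 1-Lipschitz on $\Gamma$. Integration by parts along $x_1$ then shows that $\langle\nu,z\rangle=-\int_\Gamma\rho'(x_1)z\,ds$ defines a nonzero element of $N_M(\bar y)$.

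Now let $A=-\Delta$, $\mathcal U=L^2(\Omega)$, and $\bar u=A\bar y$. The pair $(\bar u,\bar y)$ solves (1) for

$$J(u,y)=\tfrac12\|y-\bar y-A^{-1}\nu\|^2+\tfrac12\|u-\bar u\|_{L^2}^2.$$

Here $J_u=0$ and $J_y=-\nu$, so the system in Proposition 6.13 of [7] would force $\nu=0$.

## 6. Two examples in which the formula holds.

**6.1. One space dimension.** For $l=1$, Theorem 6.7 of [7] is true as stated. The underlying polyhedricity is an instance of Wachsmuth's result on pointwise bounds intersected with finitely many hyperplanes [15]. We include a direct proof.

**PROPOSITION 6.1 (the case $l=1$).** *If $l=1$, then (3) holds for every $y\in M$ and every multiplier $\lambda$.*

*Proof.* Let $d\in\mathcal K$, and put $f_n=1_{G_n}d'$, where

$$G_n=\{|d'|\le n\}\cap\bigl(\mathcal A\cup\{|y'|\le\psi-1/n\}\bigr).$$

Then $f_n\to d'$ in $L^2(\Omega)$. The set $\Omega$ consists of finitely many intervals. On each interval where $d\not\equiv0$, the integrals of the positive and negative parts of $f_n$ tend to the same positive number. Scale down the part with the larger integral so that the two integrals agree. The scaling factors tend to 1.

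Integrating gives $d_n\in H_0^1(\Omega)$ with $d_n\to d$ and $d_n'=\theta_nd'$, where $0\le\theta_n\le1_{G_n}$. By (8), $\langle v,d_n\rangle=0$, and $y+td_n\in M$ for $0<t\le\min\{n^{-2},\underline\psi/n\}$. Theorem 5.2(ii) and (iii) now apply. ∎

**6.2. Radial data on a ball.** In this example the data are radial, but the directions $d$ are arbitrary.

**PROPOSITION 6.2 (the radial case).** *Let $l\ge2$ and $\Omega=\{|x|<R\}$, and let $y$, $\psi$, and $\lambda$ be radial. Suppose that $|\nabla y|\le\psi-\eta_0$ a.e. in $\{|x|<r_0\}$ for some $\eta_0>0$ and $0<r_0<R$. Then (3) holds, and $\mathcal K$ is exactly the set of $d\in H_0^1(\Omega)$ satisfying (8).*

*Proof.* Write $x=r\omega$ with $\omega\in\mathbb S^{l-1}$, so that $\nabla y=y'(r)\omega$. We identify radial sets with sets of radii. The cone $\mathcal L$ defined by (8) is closed, convex, and rotation invariant. Since $\mathcal D\subset\mathcal K\subset\mathcal L$, Theorem 5.2 reduces the claim to showing that correctable directions are dense in $\mathcal L$.

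*Smoothing in $\omega$.* Given $d\in\mathcal L$, consider $\tilde d(x)=\int_{SO(l)}k(O)\,d(Ox)\,dO$, where $k$ is a smooth probability density with respect to Haar measure. Then $\tilde d\in\mathcal L$, and $\tilde d\to d$ in $Y$ as $k$ concentrates at the identity. Angular derivatives of $\partial_r\tilde d$ fall on $k$, so for a.e. $r$,

$$\|\partial_r\tilde d(r\,\cdot)\|_{C^2(\mathbb S^{l-1})}\le c_k\|\partial_rd(r\,\cdot)\|_{L^2(\mathbb S^{l-1})}.$$

We may thus assume that $f(r,\omega)=\partial_rd(r\omega)$ satisfies $\|f(r,\cdot)\|_{C^2}\le F(r)$ with $F\in L^2(r_0/2,R)$.

*Truncation in $r$.* Let $\chi(r)$ be smooth, equal to 0 for $r\le r_0/2$, and equal to 1 for $r\ge r_0$. Choose $\phi_n\in C_0^\infty(\{|x|<r_0\})$ with $\phi_n\to(1-\chi)d$ in $Y$. Let $G_n$ be the set of $r\in(r_0/2,R)$ at which $F\le n$ and either $|y'|=\psi$ or $|y'|\le\psi-1/n$. Define

$$d_n(r\omega)=\phi_n(r\omega)-\chi(r)\int_r^R1_{G_n}(s)f(s,\omega)\,ds.$$

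Then $d_n\in Y\cap W^{1,\infty}(\Omega)$. Since $d(r\omega)=-\int_r^Rf(s,\omega)\,ds$, dominated convergence gives

$$\|d_n-d\|\le\|\phi_n-(1-\chi)d\|+c\,\|(1-1_{G_n})F\|_{L^2(r_0/2,R)}\to0.$$

*The corrector.* Fix $n$ and $0<\eta<\min\{1/n,\eta_0,\underline\psi/2\}$. Almost everywhere on $\mathcal A_\eta$, we have $r>r_0$, $|y'|\ge\underline\psi/2$, and $\nabla y\cdot\nabla d_n=1_{G_n}y'f$. As $\mathcal A_\eta\cap G_n\subset\mathcal A$, (8) gives the first condition in (14), with equality on $\mathcal A^+$.

The functions $\omega\mapsto|\nabla d_n(r\omega)|^2$ are bounded in $C^1(\mathbb S^{l-1})$, uniformly for a.e. $r>r_0$. Hence

$$h(r\omega)=\chi(r)\int_{(r,R)\cap\mathcal A_\eta}\frac{|\nabla d_n(s\omega)|^2}{2y'(s)}\,ds$$

is Lipschitz and vanishes on $\partial\Omega$. It satisfies $2\nabla y\cdot\nabla h+|\nabla d_n|^2=0$ a.e. on $\mathcal A_\eta$. So $d_n$ is correctable. ∎

Proposition 6.2 covers the disc under constant load that closes [7], where $\psi\equiv1$ and $|\nabla y|$ is proportional to $|x|$ near the origin. It also covers cases in which the quadratic term in (3) does not vanish on $\mathcal K$. Suppose that $\lambda\ne0$ and that $\mathcal A$ lies in a compact annulus in $\Omega\setminus\{0\}$ centered at the origin. Let $\beta\in C_0^\infty(0,R)$ equal 1 on the radii of this annulus. Then $d(r\omega)=\beta(r)\omega_1$ belongs to $\mathcal K$, and $Q(d)>0$.
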